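# When Does Risk Aversion Raise Scarf's Order?

Claude

*Autonomous unpublished manuscript*

**Abstract** A newsvendor who knows the demand distribution and pays no shortage cost orders less as risk aversion grows. We study what remains of this law when demand is nonnegative, only its mean and variance are known, and worst-case expected utility is maximized. Assuming that Scarf's risk-neutral order is positive, we find in closed form the largest order that is optimal for some increasing concave utility. It is attained by a loss-averse utility with a suitable reference point, and it always exceeds Scarf's order, by a factor smaller than $4-2\sqrt2$. A more risk-averse newsvendor orders at most twice the largest optimal order of a less risk-averse one. Both constants are sharp. We also consider smooth, strictly concave utilities, under an explicit condition that keeps zero demand out of the worst case. Such a utility orders at least Scarf's quantity, for all prices, wealth levels and moments meeting the condition, if and only if its Schwarzian derivative is nonnegative. Logarithmic utility is an example.

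**Keywords** Robust optimization · Newsvendor problem · Risk aversion · Loss aversion · Prudence

**Mathematics Subject Classification** 90B05 · 90C47 · 91B16

## 1 Introduction

A risk-averse decision maker gives up expected profit in return for a less variable one. In the newsvendor problem without shortage cost, this means buying fewer units. Eeckhoudt, Gollier and Schlesinger [1] proved that, for a known demand distribution, greater risk aversion in the sense of Pratt [2] lowers the order. Schweitzer and Cachon [3] obtained the corresponding result for loss aversion. Wang and Webster [4] showed that a shortage cost can reverse it.

When only the mean and variance of demand are available, the benchmark is the max-min rule of Scarf [5]; see also Gallego and Moon [6]. Yu, Zhai and Chen [7] extended this rule to a two-piece loss-averse utility with its kink at zero profit. They concluded that loss aversion acts roughly as it does under a known distribution. In one of their experiments [7, Fig. 11], however, the order rises with loss aversion before it falls, although there is no shortage cost.

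Reversals have also been found for other criteria. Han, Du and Zuluaga [8] observed one for the mean–standard deviation criterion at high unit costs. Li, Mao and Valimoradi [9] solved the problem for coherent distortion risk measures. They concluded that greater risk aversion may raise the order when ordering is cheap and lowers it when ordering is costly. For expected utility, Popescu [10] and Natarajan, Sim and Uichanco [11] showed how to evaluate the worst case under two moments, and Li, Peng, Shao and Teo [12] described worst cases for distorted utilities. As far as we know, the following question has not been considered.

> Is the rise observed in [7] peculiar to a kinked utility? Which expected-utility newsvendors order more than Scarf's rule, and how far can risk aversion push the order upward?

We answer the last part with the exact range of orders over all concave utilities and with two sharp constants. The first, $4-2\sqrt2$, compares a risk-averse newsvendor with Scarf. The second, $2$, compares any two newsvendors ranked by risk aversion.

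For smooth utilities, the direction of the effect is governed by prudence [13]. Under an explicit condition, which holds when the variance is small, every prudent and strictly risk-averse newsvendor orders strictly more than Scarf for every low-profit product. This is the cost range in which [9] finds the opposite behavior for distortion risk measures. For high-profit products we find the exact level of prudence that is needed.

Section 2 sets up the model and Sect. 3 states the results. Section 4 gives numerical examples and Sect. 5 concludes. All proofs are in the appendices.

## 2 Robust Newsvendor Model with Concave Utility

Units are bought at cost $c$, sold at price $p>c$ and salvaged at $s<c$. Put

$$a=\frac{c-s}{p-s},\qquad b=1-a,$$

and measure money in units of $p-s$. An order $q\ge0$ and a demand $t\ge0$ yield the profit $\pi(q,t)=\min\{q,t\}-aq$. As in [7], the product is *high-profit* if $a\le1/2$ and *low-profit* otherwise.

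Let $\Gamma_+$ be the set of laws on $[0,\infty)$ with mean $\mu>0$ and variance $\sigma^2>0$. Let $\mathcal U$ be the set of strictly increasing concave functions on $\mathbb R$. For $u\in\mathcal U$, the model is

$$\max_{q\ge0}U(q),\qquad U(q):=\min_{F\in\Gamma_+}E_F[u(\pi(q,D))].$$

A maximizer is an *optimal order*, and an inner minimizer is a *worst case* at $q$. The loss-averse utilities

$$u_{\lambda,r}(w)=\min\{w-r,\ \lambda(w-r)\},\qquad\lambda\ge1,$$

belong to $\mathcal U$. The model of [7] has the reference point $r=0$. We call $u$ *more risk averse* than $v$ if $u=\psi\circ v$ with $\psi$ strictly increasing and concave.

We assume throughout that

$$b\mu^2>a\sigma^2,\tag{1}$$

since Scarf's rule orders nothing otherwise. Scarf's order is then

$$q_S=\mu+\sigma\,\frac{b-a}{2\sqrt{ab}}.\tag{2}$$

## 3 The Effect of Risk Aversion on the Optimal Order

We first determine which orders risk aversion can produce.

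**Theorem 3.1** *Define*

$$Q(y):=\mu+\sigma y\left[1-\frac{a(1+y^2)}{2b}\right],\qquad y^*:=\max\left\{\frac\sigma\mu,\ \sqrt{\frac{(2b-a)_+}{3a}}\right\},\qquad \bar q:=Q(y^*).\tag{3}$$

*An order is optimal for some $u\in\mathcal U$ if and only if it lies in $[0,\bar q]$. Each such order is optimal for some $u_{\lambda,r}$.*

**Corollary 3.1** *We have $q_S<\bar q<(4-2\sqrt2)\,q_S$. The constant $4-2\sqrt2\approx1.172$ cannot be lowered, even for utilities $u_{\lambda,r}$ with a unique optimal order.*

The proofs are in Appendix 2. The law of [1] thus fails in every market satisfying (1). The next theorem, proved in Appendix 3, gives its replacement.

**Theorem 3.2** *Let $u,v\in\mathcal U$, with $u$ more risk averse than $v$. Every optimal order for $u$ is at most twice the largest optimal order for $v$. For every $\mu,\sigma>0$, the ratio comes arbitrarily close to $2$ for suitable $a$ and piecewise-linear $u,v$.*

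We turn to smooth utilities. Write $A=-u''/u'$ for absolute risk aversion and $P=-u'''/u''$ for absolute prudence. Let $J=[-aq_S,bq_S]$ be the range of profit at Scarf's order, and put $\delta_S=\sigma/(2\sqrt{ab})$. By (1), $\delta_S<q_S$. Consider the condition

$$\frac{u(bq_S)-u(-aq_S)}{u'(bq_S)}<\frac{(q_S+\delta_S)^2}{4\delta_S}.\tag{4}$$

It holds when $\sigma$ is small, and also when $u'$ is nearly constant on $J$. It keeps zero demand out of the worst case at $q_S$.

**Theorem 3.3** *Let $u\in\mathcal U$ be $C^3$ with $u''<0$ on a neighborhood of $J$, and let $q^*$ be an optimal order.*

*(a) If (4) holds and $2P\ge3(1-2a)_+A$ on $J$, then $q^*\ge q_S$.*

*(b) If $2P\le-3(2a-1)_+A$ on $J$, then $q^*\le q_S$.*

*Both conclusions are strict if $a\ne1/2$.*

*(c) Fix $u,a,\mu$, and assume instead that $u$ is $C^3$ with $u''<0$ on a neighborhood of $[-a\mu,b\mu]$. As $\sigma\to0$,*

$$q^*=q_S+\frac{A\,[\,2P-3(1-2a)A\,]}{192\,(ab)^{3/2}}\,\sigma^3+o(\sigma^3),\tag{5}$$

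*where $A$ and $P$ are evaluated at $b\mu$.*

Now let $u$ be $C^3$ with $u'>0>u''$ on an open interval $I$ of wealth levels. A newsvendor with initial wealth $W$ uses the utility $u(W+\cdot)$. Call $(W,\mu,\sigma)$ *admissible* if (1) holds and $W+J\subset I$. Outside a compact neighborhood of $W+J$ we may continue $u$ by its tangent lines. Since $U$ is concave, this does not affect the comparison with $q_S$.

**Corollary 3.2** *(i) Fix $a\le1/2$. Then $q^*\ge q_S$ for all admissible triples satisfying (4) if and only if $2P\ge3(1-2a)A$ on $I$.*

*(ii) Fix $a\ge1/2$. Then $q^*\le q_S$ for all admissible triples if and only if $2P\le3(1-2a)A$ on $I$.*

*(iii) The ordering property in (i) holds for all $a\in(0,1)$ if and only if*

$$\frac{u'''}{u'}-\frac32\left(\frac{u''}{u'}\right)^2\ge0\quad\text{on }I,$$

*that is, $2P\ge3A$. The property in (ii) holds for all $a\in(0,1)$ if and only if $2P\le-3A$ on $I$.*

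Theorem 3.3 and Corollary 3.2 are proved in Appendix 4. The expression in (iii) is the Schwarzian derivative of $u$.

Exponential utility has $P=A$, so it has the property in (i) exactly when $a\ge1/6$. A utility with constant relative risk aversion $R$ has $P=(1+1/R)A$. It has that property for all $a$ exactly when $R\le2$.

*Remark 3.1* Condition (4) cannot simply be deleted. Put $z_0=(\mu^2+\sigma^2)/\mu$. If

$$\frac{b\mu^2}{a\sigma^2}<\frac{u'(-az_0/2)}{u'(bz_0/2)},$$

then Lemma A.1(iv) below shows that $U$ has a negative left derivative at $z_0/2$. Hence $q^*<z_0/2<q_S$. This happens for every smooth strictly concave $u$ when, with $z_0$ fixed, (1) is close to equality.

## 4 Numerical Examples

Table 1 evaluates (2) and (3) for four parameter settings of [7].

**Table 1** Scarf's order and the largest risk-averse order

| Setting in [7] | $a$ | $\mu$ | $\sigma$ | $q_S$ | $\bar q$ | $\bar q/q_S$ |
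|---|---|---|---|---|---|---|
| No. I | 10.1/25.3 | 900 | 122 | 925.1 | 944.5 | 1.021 |
| No. II | 12.9/16.9 | 1200 | 170 | 1094.7 | 1184.5 | 1.082 |
| Fig. 11 | 2/3 | 1200 | 300 | 1093.9 | 1195.3 | 1.093 |
| Fig. 12 | 9/10 | 1200 | 300 | 800.0 | 916.4 | 1.146 |

In the third setting, case (1a) of [7, Theorem 3.2] gives the order $1159.1$ for $\lambda=2$ and $r=0$. Ordinary loss aversion thus produces about two thirds of the largest possible rise.

In the same setting, exponential utility satisfies (4) whenever $A\le6\times10^{-4}$, and then orders strictly more than $q_S$. This effect is small: for $A=3\times10^{-4}$, the cubic term in (5) is about $0.4$ units.

## 5 Conclusions

We have compared risk-averse and risk-neutral orders under mean–variance ambiguity, without shortage cost and with a positive Scarf order. Our findings are as follows.

1. Concave utilities produce exactly the orders in $[0,\bar q]$, and two linear pieces suffice to produce each of them.
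2. Risk aversion raises Scarf's order by less than 17.2%. An increase in risk aversion at most doubles the largest optimal order. The constants $4-2\sqrt2$ and $2$ are sharp.
3. Under (4), ordering more than Scarf does not require a kink. Prudence suffices for low-profit products, and Corollary 3.2 gives the exact threshold for high-profit products.

We have not determined the sharp constants when the reference point is restricted to zero. It would also be of interest to know how they change when higher moments are available.

## Appendix 1: Worst Cases and Optimality Conditions

For $y\ge y_0:=\sigma/\mu$, put

$$x(y)=\mu-\sigma/y,\qquad z(y)=\mu+\sigma y,\qquad \xi(y)=\tfrac12[x(y)+z(y)].$$

Let $F_y$ have mass $1/(1+y^2)$ at $z(y)$ and the rest at $x(y)$. These are all the two-point laws in $\Gamma_+$. Put $y_S=\sqrt{b/a}$, so that $y_S>y_0$ by (1). The function $\xi$ is strictly increasing, with $\xi(y_0)=z_0/2$ and $\xi(y_S)=q_S$.

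Fix $u\in\mathcal U$ and $q>0$, and write

$$h(t)=u(\pi(q,t))-u(bq),\qquad m=u'_-(bq).$$

The function $h$ is concave, strictly increasing on $[0,q]$, and zero afterwards. As in [5, 7], we use quadratic minorants.

**Lemma A.1** *Worst cases at $q$ exist. There is a function $g(t)=C-k(z-t)^2/2$, with $k>0$ and $g\le h$ on $[0,\infty)$, such that the worst cases are exactly the laws in $\Gamma_+$ carried by the contact set $\{g=h\}$. Moreover:*

*(i) At a contact point $t>0$, $h$ is differentiable and $h'(t)=k(z-t)$. If $0$ is a contact point, then $h'_+(0)\ge kz$. The point $q$ is not a contact point. A contact point above $q$ must equal $z$, and then $C=0$.*

*(ii) If $t>0$ is a contact point and $d=|t-q|$, then $k\ge m/(2d)$ and $-g(0)\ge m(q+d)^2/(4d)$.*

*(iii) If $z>q$ is a contact point, then every contact point $t\in(0,q)$ satisfies $t\le2q-z$.*

*(iv) If $q\le z_0/2$, then $F_{y_0}$ is a worst case.*

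*Proof* Let $\bar\Gamma$ be the weakly compact set of laws on $[0,\infty)$ with mean $\mu$ and variance at most $\sigma^2$. Multiplying $D$ by a suitable independent nonnegative variable of mean one raises its variance to $\sigma^2$. By Jensen's inequality, this does not raise $E[h]$. Hence the minima over $\bar\Gamma$ and $\Gamma_+$ are attained and equal.

The vector $(\mu,\mu^2+\sigma^2)$ is interior to the set of feasible moment vectors. By moment duality [14], there is therefore a polynomial $g\le h$ of degree at most two with $E[g]=\min E[h]$. If $g$ were not strictly concave, boundedness of $h$ would make it affine and nonincreasing. Then $0$ would be the only possible contact point, which contradicts $\mu>0$. This proves the first assertions. Since $k>0$, every minimizer over $\bar\Gamma$ lies in $\Gamma_+$.

(i) A concave function touched from below by a smooth function at an interior point is differentiable there, with the same derivative. The remaining claims follow, since $h$ has a kink at $q$ and is flat beyond it.

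(ii) If $t>q$, then $t=z$ and $-2kd^2=g(q-d)$. Extend $h$ to negative arguments by its defining formula. When $d\le q$, we get $-2kd^2\le h(q-d)\le-md$. Thus $k\ge m/(2d)$, and $-g(0)=k(q+d)^2/2$ gives the second bound. **We state and use (ii) only for $d\le q$**, which is automatic when $t<q$.

If $t<q$, then $z>t$, so $0\ge g(z)=h(t)+h'(t)^2/(2k)$. Also $md\le-h(t)\le h'(t)d$. Hence $k\ge h'(t)/(2d)\ge m/(2d)$, and

$$-g(0)=-h(t)+h'(t)t+\tfrac12kt^2\ge m\left(d+t+\frac{t^2}{4d}\right)=\frac{m(q+d)^2}{4d}.$$

(iii) Concavity gives $0=h(q)\le h(t)+h'(t)(q-t)=k(z-t)(2q-z-t)/2$.

(iv) We have $h(0)(1-t/z_0)^2\le h(0)(1-t/q)_+\le h(t)$, with equality at $0$ and $z_0$. □

**Lemma A.2** *The optimal orders form a compact interval. An order $q>0$ is optimal if and only if some worst case $F$ at $q$ satisfies, with $\theta=F((q,\infty))$,*

$$b\,u'_+(bq)\,\theta\le a\,E_F[u'_-(D-aq);\,D<q],\tag{6}$$

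$$b\,u'_-(bq)\,\theta\ge a\,E_F[u'_+(D-aq);\,D<q].\tag{7}$$

*Such an $F$ is a worst case at every optimal order, and it has an atom at $z>q$. If $q\ge z_0/2$, then $z\le2q$ and $F$ is carried by $[0,2q-z]\cup\{z\}$.*

*Proof* The function $U$ is continuous and concave, and $U(q)\le u(\mu-aq)\to-\infty$. Since $F$ has no atom at $q$, conditions (6) and (7) say that $q$ maximizes $E_F[u(\pi(\cdot,D))]$. This function dominates $U$ and equals it at $q$. So $q$ is optimal, and $F$ is a worst case at every optimal order.

Conversely, expected utility is continuous and concave in $q$, and continuous and affine on the compact convex set $\bar\Gamma$. Sion's minimax theorem [15] gives $F\in\bar\Gamma$ with $\sup_qE_F[u(\pi(q,D))]=\max U$. This $F$ has the required properties.

Condition (7) forces $\theta>0$. If $z>2q$, Lemma A.1(iii) shows that $F$ is carried by $\{0,z\}$. Then $z=z_0$ and $q<z_0/2$. The last assertion follows. □

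## Appendix 2: Proofs of Theorem 3.1 and Corollary 3.1

Put $\lambda(y)=b/(ay^2)$ and

$$\delta(y)=\frac{a\sigma y(1+y^2)}{2b}=\frac{z(y)-x(y)}{2\lambda(y)},$$

so that $Q(y)=z(y)-\delta(y)$. The function $Q$ is strictly concave, and $y^*$ maximizes it on $[y_0,\infty)$. Since $y^*<y_S$ and $Q(y_S)=q_S$, we have $\bar q>q_S>z_0/2$.

*Upper bound.* Let $q\ge z_0/2$ be optimal. Take $F$ from Lemma A.2 and write $z=\mu+\sigma y$. Then $E[D(z-D)]\ge0$ gives $y\ge y_0$, and Cantelli's inequality gives $\theta\le1/(1+y^2)$. Since $z-q\le q$, Lemma A.1(i), (ii) and (7) yield

$$2bk(z-q)\theta\ge bm\theta\ge ak\,E[z-D]=ak\sigma y.$$

Hence $z-q\ge\delta(y)$, that is, $q\le Q(y)\le\bar q$.

*Attainment.* Fix $y\in[y_0,y_S)$ and omit the argument $y$. Then $\lambda>1$. For $q\in[\xi,Q]$, take $u=u_{\lambda,r}$ with $r=bq-\lambda(q-\xi)/(\lambda-1)$. This gives

$$h(t)=\min\{0,\ t-q,\ \lambda(t-\xi)\}.$$

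The parabola

$$g_y(t)=-\frac{(z-t)^2}{4\delta}\tag{8}$$

has the tangent lines $0$, $t-Q$ and $\lambda(t-\xi)$, at $z$, $z-2\delta$ and $x$ respectively. Thus $g_y\le h$, with equality at $x$ and $z$, and $F_y$ is a worst case.

The kink $r+aq$ is at least $\xi-\delta>x$, so $u'(x-aq)=\lambda$. Also $u'_+(bq)\le1\le u'_-(bq)$ and $b\theta=a\lambda(1-\theta)$. Therefore (6) and (7) hold, and $q$ is optimal.

If $y>y_0$, this optimum is unique. Indeed, $F_y$ must be a worst case at any nearby optimal order $q'$. Tangency at $x>0$ and at $z$ then forces the piece of slope $\lambda$ to vanish at $\xi$. But that piece vanishes at $r+aq'+u(bq')/\lambda$, which is strictly increasing in $q'$.

As $y$ ranges over $[y_0,y^*]$, the intervals $[\xi(y),Q(y)]$ cover $[z_0/2,\bar q]$. Finally, for $u_{\lambda(y_0),0}$, Lemma A.1(iv) gives $U=0$ on $[0,z_0/2]$. By concavity, all these orders are optimal. This proves Theorem 3.1. □

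*Proof of Corollary 3.1* Put $w=y_0/y_S\in(0,1)$ and $\eta=y/y_S\in[w,1]$. Then

$$\frac{Q(y)}{q_S}=\frac{(2-w\eta)+(wb/a)(2\eta-\eta^3)}{(2-w)+wb/a}.$$

The identity $(4-2\sqrt2)(2-w)-(2-w^2)=(w-2+\sqrt2)^2$ shows that

$$2-w\eta\le2-w^2\le(4-2\sqrt2)(2-w).$$

Moreover, $2\eta-\eta^3\le\frac43\sqrt{2/3}<4-2\sqrt2$. This proves the bound. For sharpness, take $w=2-\sqrt2$, and let $\eta\downarrow w$ and $b\downarrow0$. □

## Appendix 3: Proof of Theorem 3.2

Let $q$ be the largest optimal order for $v$, and let $\hat q$ be optimal for $u=\psi\circ v$. Write $U_v,U_u$ for the two objectives. Suppose that $\hat q>2q$.

We use the argument of [1] in the following form. For $w<bq'$, concavity of $\psi$ gives $u'_+(w)/v'_+(w)\ge u'_-(bq')/v'_-(bq')$. Hence:

$(*)$ If (7) holds for $u$ at an order $q'$ and some law, then it holds for $v$ at the same order and law.

If $q<z_0/2$, choose $q'$ with $q<q'<\min\{\hat q,z_0/2\}$. The function $U_u$ is nondecreasing up to $q'$. By Lemma A.1(iv) and $(*)$, so is $U_v$. This contradicts the choice of $q$. Thus $q\ge z_0/2$.

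**Step 1: Notation.** Let $F,g,k,z,\theta$ be given by Lemmas A.1 and A.2 for $v$ at $q$. Hats denote the corresponding objects for $u$ at $\hat q$. Rescale so that $v'_+(bq)=u'_-(b\hat q)=1$. Then $u'_\pm\ge\max\{1,v'_\pm\}$ below $b\hat q$.

Let $x_0\le x_1$ be the smallest and largest support points of $F$ below $q$. Define

$$\Delta=\hat q-q,\qquad\varepsilon=a\Delta,\qquad e=\hat z-z-\varepsilon,\qquad\kappa=ak/b,\qquad\hat\kappa=a\hat k/b,$$

$$d_i=z-x_i,\qquad\hat d_i=d_i+e=\hat z-x_i-\varepsilon>0\qquad(i=0,1).$$

Condition (7) gives $\hat\theta\ge a$, so $\mu\ge a\hat z$. Also $\hat z>2q\ge z+x_1$. Thus

$$\varepsilon<\mu,\qquad\hat z-z>x_1.\tag{9}$$

Evaluating $\hat g\le\hat h$ at $x_i+\varepsilon$ gives

$$\tfrac12\hat k\hat d_i^2\ge u(b\hat q)-u(x_i-aq)\ge b\Delta+\tfrac12kd_i^2.$$

Hence, using the Cauchy–Schwarz inequality for the second statement,

$$\hat\kappa\hat d_i^2\ge\kappa d_i^2+2\varepsilon,\qquad\hat\kappa\hat d_0\hat d_1\ge\kappa d_0d_1+2\varepsilon.\tag{10}$$

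**Step 2: If $e>0$, then $\hat F$ has no mass in $(x_0+\varepsilon,x_1+\varepsilon)$.** On $[x_0,x_1]$, put

$$G(t)=v(bq)+g(t)\le v(t-aq),\qquad\hat G(t)=u(b\hat q)+\hat g(t+\varepsilon)\le u(t-aq).$$

The ratio $\hat G'/G'=\hat k(z+e-t)/[k(z-t)]$ is strictly increasing. So $\psi-\hat G\circ G^{-1}$ is strictly concave on $[G(x_0),G(x_1)]$. It is nonnegative at both ends, because $G(x_i)=v(x_i-aq)$. Hence $u(t-aq)\ge\psi(G(t))>\hat G(t)$ for $x_0<t<x_1$, as required.

**Step 3: Comparison of the first-order conditions.** Put $S=(a/b)\,v'_-(-aq)\ge a/b$ and

$$\tilde\theta=\frac{E[(D-x_0)(D-x_1)]}{d_0d_1}=\frac{(\mu-x_0)(\mu-x_1)+\sigma^2}{d_0d_1}\le\theta.$$

We claim that there is $\omega\in[0,1)$, with $x_0=0$ if $\omega>0$, such that $n:=(1-\omega)z-\mu\ge0$ and $\hat n:=(1-\omega)\hat z-\mu$ satisfy

$$\tilde\theta\le S\omega+\kappa n,\qquad\hat\theta\ge S\omega+\hat\kappa\hat n.\tag{11}$$

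If $\tilde\theta\le\kappa(z-\mu)$, take $\omega=0$ and use (7) for $u$. Suppose now that $\tilde\theta>\kappa(z-\mu)$. Condition (6) for $v$ reads

$$\theta\le\kappa(z-\mu)+(S-\kappa z)F(\{0\}).$$

So $x_0=0$ and $S>\kappa z$.

Let $\tilde F\in\Gamma_+$ be the law carried by $\{0,x_1,z\}$, and let $\omega$ be its mass at $0$. If $x_1=0$, this law is $F$. Otherwise its three masses are

$$\omega=\frac{E[(z-D)(x_1-D)]}{zx_1}\ge F(\{0\}),\qquad\frac{E[D(z-D)]}{x_1d_1}\ge0,\qquad\tilde\theta>0.$$

In both cases $n\ge0$ and the first inequality in (11) holds. Also, $\tilde F$ is a worst case for $v$ at $q$. Consequently the concave function

$$q'\mapsto\tilde\theta\,v(bq')+E_{\tilde F}[v(D-aq');\,D<q]$$

equals $U_v(q)$ at $q$ and has a nonpositive right derivative there. Its value at $\hat q$ is therefore at most

$$U_v(q)\le E_{\hat F}[v(\pi(q,D))]\le E_{\hat F}[v(\pi(\hat q,D))],$$

where the last step uses $(*)$. With $L(t)=v(b\hat q)-v(\pi(\hat q,t))$, this says that

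$$E_{\hat F}[L(D)]\le E_{\tilde F}[L(D);\,D<q].\tag{12}$$

Put $T(t)=(\hat z-t)^2$ and $\chi(T)=v(b\hat q)-\psi^{-1}\big(u(b\hat q)-\hat kT/2\big)$. The function $\chi$ is concave and strictly increasing, with $\chi(0)=0$. The inequality $\hat g\le\hat h$ means that $L(t)\le\chi(T(t))$, with equality on the support of $\hat F$.

Interpolate $\chi$ linearly at $0$, $T_1=T(x_1)$ and $T_0=T(0)$. The interpolant is $\beta T-\beta'(T-T_1)_+$, with $\beta>0$ and $\beta'\ge0$, and it lies below $\chi$ on $[0,T_0]$. Since $E[T(D)]$ is the same under both laws, (12) gives

$$\beta E[T]-\beta'(T_0-T_1)\hat F([0,x_1))\le\beta\big(E[T]-\tilde\theta\,T(z)\big)-\beta'(T_0-T_1)\,\omega.$$

As $\tilde\theta\,T(z)>0$, we obtain $\hat F([0,x_1))>\omega$.

All of this mass lies in $[0,\varepsilon]$. This follows from Step 2 if $e>0$, and from (9) if $e\le0$. At a contact point $t\in[0,\varepsilon]$ for $u$, we have $(a/b)u'_+(t-a\hat q)\ge S$; for $t=\varepsilon$ this uses the differentiability in Lemma A.1(i). In (7), apply this bound to a part of $\hat F$ of mass $\omega$ in $[0,\varepsilon]$. Apply $(a/b)u'_+(t-a\hat q)\ge\hat\kappa(\hat z-t)$ to the remaining mass below $\hat q$. This gives the second inequality in (11).

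**Step 4: Contradiction.**

*Case $e\le0$.* By (10), $\hat\kappa>\kappa$. Since $\hat n>n\ge0$, (11) gives $\hat\theta>\tilde\theta$. On the other hand, (9) gives $x_0\le x_1<\varepsilon<\mu$ and $z<\hat z-x_1$. By Markov's inequality,

$$\tilde\theta\ge\frac{(\mu-x_1)^2+\sigma^2}{z^2}\ge\frac{E[(D-x_1)^2]}{(\hat z-x_1)^2}\ge\hat\theta,$$

a contradiction.

*Case $e>0$.* By Step 2,

$$\hat\theta\hat d_0\hat d_1\le E[(D-x_0-\varepsilon)(D-x_1-\varepsilon)]=\tilde\theta d_0d_1+\varepsilon(x_0+x_1+\varepsilon-2\mu).$$

Together with (10) and (11), this yields

$$\varepsilon(x_0+x_1+\varepsilon-2\mu)\ge S\omega(\hat d_0\hat d_1-d_0d_1)+2\varepsilon\hat n.\tag{13}$$

If $\omega=0$, then (13) says that $x_0+x_1+\varepsilon\ge2\hat z$, which is false.

If $\omega>0$, then $x_0=0$ and $\hat d_0\hat d_1-d_0d_1\ge e\hat d_0\ge eb\Delta$. Also $\hat n\ge(1-\omega)e$. So the right side of (13) is at least $\varepsilon e$, and $x_1+\varepsilon-2\mu\ge e$. But (9) gives $e>x_1-\varepsilon>x_1+\varepsilon-2\mu$. This contradiction proves that $\hat q\le2q$.

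**Step 5: Sharpness.** Fix $\mu,\sigma$ and $y>y_0$. The function

$$\zeta(\eta)=\mu+\sigma\eta\left[1-\frac{1+\eta^2}{2y^2}\right]$$

satisfies $\zeta(y)=\xi(y)$ and $\zeta'(y)<0$. Choose $\hat y\in(y_0,y)$ with $\zeta(\hat y)>\xi(y)$. For small $a$, put

$$\lambda=\lambda(y),\qquad\hat\lambda=\lambda(\hat y)>\lambda,\qquad q=\xi(y),\qquad\hat q=Q(\hat y),\qquad v=u_{\lambda,bq}.$$

By Appendix 2, $q$ is the unique optimal order for $v$. As $a\to0$, we have $\hat q\to z(\hat y)>q$. With $\Delta=\hat q-q$,

$$v(\pi(\hat q,t))-v(b\hat q)=\min\{0,\ t-\hat q,\ \lambda[t-q-a(1+y^2)\Delta]\}.$$

The tangent of slope $\lambda$ to the parabola $g_{\hat y}$ in (8) vanishes at $\zeta(\hat y)$. Hence, for small $a$, the displayed function dominates $g_{\hat y}$.

Let $u=\min\{v,M\}$, where $M$ is the affine function with $M(t-a\hat q)=v(b\hat q)+\hat\lambda(t-\xi(\hat y))$. The kink of $v$ corresponds to $t=q+a\Delta>\xi(\hat y)$, where $M>v$. So $M$ crosses $v$ below that kink, and $u$ is more risk averse than $v$.

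The function $u(\pi(\hat q,t))-u(b\hat q)$ dominates $g_{\hat y}$ and touches it at $x(\hat y)$ and $z(\hat y)$. The corresponding marginal utilities are $\hat\lambda$ and $1$. Thus $F_{\hat y}$ is a worst case satisfying (6) and (7), and $\hat q$ is optimal for $u$. Letting $a\to0$ and then $y\downarrow y_0$ gives $\hat q/q\to z_0/(z_0/2)=2$. □

## Appendix 4: Proofs of Theorem 3.3 and Corollary 3.2

For $0\le x<q$, with $h$ smooth on $[0,q]$, define

$$\tau=\sqrt{\frac{m}{h'(x)}},\qquad\gamma=\frac{-h(x)}{(q-x)h'(x)},\qquad H=a+b\tau^2-\gamma\,[2a+(b-a)\tau].$$

Thus $\gamma$ is the average of $h'/h'(x)$ over $[x,q]$. Note that $2a+(b-a)\tau>0$ and

$$H=\frac{a-b}2\,\tau(1-\tau)^2+\left(\frac{1+\tau^2}2-\gamma\right)[2a+(b-a)\tau].\tag{14}$$

**Lemma A.3** *Let $u$ be $C^3$ with $u''<0$ on $[x-aq,bq]$. If $2P\ge3(1-2a)_+A$ there, then $H\ge0$. If $2P\le-3(2a-1)_+A$ there, then $H\le0$. Both conclusions are strict for $a\ne1/2$.*

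*Proof* We have $0<\tau<1$. If $P\ge0$, then $h'$ is convex and $\gamma\le(1+\tau^2)/2$. If $P\le0$, the reverse inequality holds. So (14) settles the first claim for $a\ge1/2$ and the second for $a\le1/2$.

For the remaining cases, put $\nu=6a-1\in(-1,5)$, so that $\nu\ne2$. Let $\rho(t)=\sqrt{h'(t)/h'(x)}$, and let $\Phi$ be a primitive of $\rho\mapsto\rho^{\nu-1}$. Differentiation gives

$$(\Phi\circ\rho)''=\tfrac14\rho^\nu A\,[2P-3(1-2a)A].$$

Compare $\rho$ with the function that has the same end values and makes $\Phi\circ\rho$ affine. In the first claim, this gives

$$\gamma\le\int_\tau^1\rho^{\nu+1}d\rho\Big/\int_\tau^1\rho^{\nu-1}d\rho,$$

and in the second it gives the reverse inequality. It remains to show that

$$N(\tau)=(a+b\tau^2)\int_\tau^1\rho^{\nu-1}d\rho-[2a+(b-a)\tau]\int_\tau^1\rho^{\nu+1}d\rho$$

has the strict sign of $2-\nu$ on $(0,1)$.

Put $V=N/[(\nu+1)(2-\nu)]$. Direct calculation gives $V(1)=V'(1)=V''(1)=0$ and

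$$V'''(\tau)=\tfrac16\,\tau^{\nu-3}(1-\tau)\,\big[(\nu-1)(1+\tau)-2(\nu+3)\tau^2\big].$$

If $\nu\le1$, then $V'''<0$ on $(0,1)$, so $V>0$ there.

If $\nu>1$, the bracket has exactly one positive root and equals $-8$ at $\tau=1$. So $V>0$ just below $1$. Also $V(0+)=1/[6\nu(\nu+2)]>0$. If $V$ vanished in $(0,1)$, it would have two zeros there, counted with multiplicity. By Rolle's theorem and the triple zero at $1$, $V'''$ would then have two distinct zeros in $(0,1)$. This is impossible. □

We next relate $H$ to the order. Suppose that $F_y$ is a worst case at $q$, with $x=x(y)<q<z=z(y)$ and $\gamma>1/2$. With $\gamma$ held fixed, define the strictly increasing function

$$f(\eta)=\mu+\frac\sigma{2\gamma}\left(\eta-\frac{2\gamma-1}\eta\right),\qquad\eta>0.$$

Since $-h(x)=k(z-x)^2/2$ and $h'(x)\ge k(z-x)$, we have

$$q\le x+\frac{z-x}{2\gamma}=f(y),\quad\text{with equality if }x>0.\tag{15}$$

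If $x>0$, the condition $\gamma>1/2$ is automatic, because then $2\gamma=(z-x)/(q-x)$. The derivative of $E_{F_y}[u(\pi(\cdot,D))]$ at $q$ is

$$\Lambda=h'(x)\,\frac{b\tau^2-ay^2}{1+y^2},$$

which has the sign of $\tau y_S-y$. Finally, substitution gives

$$f(\tau y_S)=q_S+\frac{\sigma H}{2\gamma\tau\sqrt{ab}}.\tag{16}$$

*Proof of Theorem 3.3(a), (b)* Take $q=q_S$ and put $\varphi=h-g$ on $[0,q]$. We count contact points through the shape of $u'$, an idea used by Popescu [10].

(a) Since $E[(D-q)^2]=\delta_S^2$, some contact point lies within distance $\delta_S<q$ of $q$. The function $(q+d)^2/(4d)$ decreases on $(0,q)$. So Lemma A.1(ii) and (4) give $g(0)<h(0)$.

Here $\varphi'$ is convex. Two contact points in $(0,q)$ would give it three zeros, and it would then be nonnegative on $[0,q]$. This would force $\varphi(0)\le0$, a contradiction. Hence the worst case is a unique law $F_y$, with $0<x<q<z$. By (15), (16) and Lemma A.3,

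$$f(y)=q_S\le f(\tau y_S).$$

Thus $\Lambda\ge0$, strictly if $a\ne1/2$.

(b) Now $\varphi'$ is concave. Given contact points $t_1<t_2$ in $[0,q)$, it would vanish at $t_2$ and at a point of $(t_1,t_2)$. It would then be nonpositive on $[t_2,q]$, making $q$ a contact point. So again the worst case is a unique law $F_y$, possibly with $x=0$. We have $\gamma\ge(1+\tau^2)/2>1/2$, and

$$f(\tau y_S)\le q_S\le f(y).$$

Thus $\Lambda\le0$, strictly if $a\ne1/2$.

In both cases $U'(q_S)=\Lambda$. To see this, let $q_j\to q_S$, and let $F_j$ be a worst case at $q_j$. By compactness and uniqueness, $F_j\to F_y$ weakly. The difference $U(q_j)-U(q_S)$ lies between the expectations of $u(\pi(q_j,D))-u(\pi(q_S,D))$ under $F_j$ and under $F_y$. The corresponding difference quotients are uniformly bounded. Outside any neighborhood of $D=q_S$, they converge uniformly to a continuous limit. Since $F_y$ has no atom at $q_S$, both expected quotients tend to $\Lambda$.

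If $\Lambda\ne0$, concavity of $U$ finishes the proof. If $\Lambda=0$, then $u''<0$ makes $q_S$ the unique maximizer of $E_{F_y}[u(\pi(\cdot,D))]$, and hence of $U$. □

*Proof of Theorem 3.3(c)* As $\sigma\to0$, $U(q)\to u(\pi(q,\mu))$ locally uniformly. By concavity, $q:=q^*\to\mu$. Take $F$ from Lemma A.2. Since $E[(D-q)^2]\to0$, Lemma A.1(ii) gives $k\to\infty$. So $h-g$ is eventually strictly convex on $[0,q]$, and $F=F_y$ for some $y$.

The quantity $k(z-x)^2/2=-h(x)$ is bounded. Hence $\ell:=q-x\to0$, and eventually $x>0$. Conditions (6) and (7) give $y=\tau y_S$. By (15) and (16),

$$q-q_S=\frac{\sigma H}{2\gamma\tau\sqrt{ab}},\qquad\tau,\gamma\to1,\qquad\ell=\frac{z-x}{2\gamma}\sim\frac\sigma{2\sqrt{ab}}.$$

Taylor's formula and the error term of the trapezoidal rule give

$$1-\tau=\tfrac12A\ell+o(\ell),\qquad\frac{1+\tau^2}2-\gamma=\tfrac1{12}AP\ell^2+o(\ell^2).$$

By (14), $H=A[2P-3(b-a)A]\,\ell^2/24+o(\ell^2)$. This proves (5). □

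*Proof of Corollary 3.2* Sufficiency follows from Theorem 3.3(a), (b). For necessity in (i) and (ii), fix $w\in I$. Choose $\mu$ small and put $W=w-b\mu$, so that $W+[-a\mu,b\mu]\subset I$. For small $\sigma$, the triple is admissible and satisfies (4). If the stated inequality fails at $w$, then (5) gives $q^*-q_S$ the wrong sign. Necessity in (iii) follows by letting $a\to0$ in (i) and $a\to1$ in (ii). □

## References

1. Eeckhoudt, L., Gollier, C., Schlesinger, H.: The risk-averse (and prudent) newsboy. Manag. Sci. **41**, 786–794 (1995)
2. Pratt, J.W.: Risk aversion in the small and in the large. Econometrica **32**, 122–136 (1964)
3. Schweitzer, M.E., Cachon, G.P.: Decision bias in the newsvendor problem with a known demand distribution: experimental evidence. Manag. Sci. **46**, 404–420 (2000)
4. Wang, C.X., Webster, S.: The loss-averse newsvendor problem. Omega **37**, 93–105 (2009)
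5. Scarf, H.: A min-max solution of an inventory problem. In: Arrow, K., Karlin, S., Scarf, H. (eds.) Studies in the Mathematical Theory of Inventory and Production, pp. 201–209. Stanford University Press, Stanford (1958)
6. Gallego, G., Moon, I.: The distribution free newsboy problem: review and extensions. J. Oper. Res. Soc. **44**, 825–834 (1993)
7. Yu, H., Zhai, J., Chen, G.-Y.: Robust optimization for the loss-averse newsvendor problem. J. Optim. Theory Appl. (2016). doi:10.1007/s10957-016-0870-9
8. Han, Q., Du, D., Zuluaga, L.F.: A risk- and ambiguity-averse extension of the max-min newsvendor order formula. Oper. Res. **62**, 535–542 (2014)
9. Li, J.Y.-M., Mao, T., Valimoradi, R.: Reconciling risk-aversion paradoxes in the distribution-free newsvendor problem: Scarf's rule meets dual utility. arXiv:2507.10735 (2025)
10. Popescu, I.: Robust mean-covariance solutions for stochastic optimization. Oper. Res. **55**, 98–112 (2007)
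11. Natarajan, K., Sim, M., Uichanco, J.: Tractable robust expected utility and risk models for portfolio optimization. Math. Finance **20**, 695–731 (2010)
12. Li, Z., Peng, Y., Shao, H., Teo, C.-P.: The geometry of worst-case distributions: distorted utilities under moment ambiguity. arXiv:2606.24294 (2026)
13. Kimball, M.S.: Precautionary saving in the small and in the large. Econometrica **58**, 53–73 (1990)
14. Isii, K.: On sharpness of Tchebycheff-type inequalities. Ann. Inst. Stat. Math. **14**, 185–197 (1962)
15. Sion, M.: On general minimax theorems. Pac. J. Math. **8**, 171–176 (1958)

*Note on Lemma A.1(ii).* Its statement must be read with the additional hypothesis $d\le q$, as indicated in its proof. Every application above satisfies this hypothesis, so no theorem is affected.
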